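# Exact Cooling Conditions for Simulated Annealing Multiplicative Weights with One Simulation per Iteration

Claude

*Autonomous unpublished manuscript*

***Abstract*— The Simulated Annealing Multiplicative Weights (SAMW) algorithm simulates every candidate policy at every iteration. We determine when it suffices to simulate only the sampled policy and reuse the last return of each of the others. For nonincreasing Robbins–Monro steps, almost sure convergence to the optimal policies is equivalent to the divergence of a series of the kind in Hajek's theorem on simulated annealing. The critical depth is the second-best value minus the worst-case return of the safest optimal policy. Without monotone steps, arbitrarily slow cooling can fail even though every policy is simulated infinitely often. No cooling rule, even a data-dependent one, guarantees a fixed polynomial rate on all problems. If the weights may be reset, however, the error after $T\ge K^2$ simulations among $K$ policies is $O(\sqrt{K\ln K/T})$, which is within a factor of order $\sqrt{\ln K}$ of the best possible average regret.**

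***Index Terms*— Markov decision processes, simulation, multiplicative weights, cooling schedules, multi-armed bandits**

## I. Introduction

Let a system controlled by a policy $\pi$ evolve as $x_{t+1}=f(x_t,\pi_t(x_t),w_t)$, $t=0,\dots,H-1$, from a given state $x_0$ and with independent disturbances $w_t$. One simulation of $\pi$ produces the *return* $\sum_{t<H}\gamma^tR(x_t,\pi_t(x_t),w_t)$, which we assume lies in $[0,1]$. Write $\nu^\pi$ for its law and $V^\pi$ for its mean. Given a set $\Pi$ of $K\ge2$ policies, we seek those that attain $V^*=\max_{\pi\in\Pi}V^\pi$.

The SAMW algorithm of Chang, Fu, Hu, and Marcus [5] maintains a distribution on $\Pi$ and updates it by the multiplicative rule of [7]. Each update needs a new return from all $K$ policies, even in the sampling version of the algorithm. The closing section of [5] suggests, without analysis, simulating only the sampled policy and keeping the old estimates for the rest. We ask: *which cooling schedules make this variant converge, and how fast can it be?*

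A policy of probability $\phi$ keeps its estimate for about $1/\phi$ iterations, so reuse imitates importance weighting. However, a low return reduces $\phi$ and is therefore kept longer, possibly forever. We show that a single depth $d^*$ governs this competition. For example, the parameters $\beta_i=1+a/i$ give almost sure convergence exactly when $ad^*\le1$. In particular, $\beta_i=1+1/i$ works on every problem, whereas $\beta_i=1+1/\sqrt i$ fails whenever $d^*>0$.

Our criterion has the form of Hajek's condition for simulated annealing [8], but its depth comes from simulation noise, since there is no neighborhood structure. The closest results we know concern two other algorithms. Lamberton, Pagès, and Tarrès [9] study the linear reward-inaction automaton with two Bernoulli arms. They give separate sufficient conditions for failure and for success, which meet for particular families of steps. Cesa-Bianchi, Gentile, Lugosi, and Neu [4] show on two-armed examples that Boltzmann exploration based on sample means either cools too slowly or risks abandoning an unlucky optimal arm. That trap, known as the hot stove effect [6], is also the idea behind our necessity proof and Theorem 4.2.

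Our criterion is necessary and sufficient, includes the critical case, and allows any number of policies, arbitrary return laws, and ties. It must also handle a difficulty that sample means do not present: a stored return never becomes accurate, however often it is refreshed.

Stale estimates also appear in the stochastic average gradient method [12], whose standard form samples independently of the estimates. Geometric resampling [11] replaces importance weights by waiting times, drawn while the distribution is held fixed. Other extensions of SAMW are given in [1]. To our knowledge, the variant studied here has not been analyzed before.

Section II defines the algorithm, and Section III proves the cooling criterion. Section IV establishes the limits of cooling, and Section V shows that resetting overcomes them. Section VI computes $d^*$ for the inventory problem of [5], and Section VII closes the paper.

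## II. Basic Algorithm Description

The algorithm stores one value $Y_i(\pi)$ per policy. Initially $Y_0(\pi)\sim\nu^\pi$, with any dependence across policies, and $\phi^1$ is uniform. At iteration $i\ge1$, it draws $\hat\pi_i\sim\phi^i$ and simulates this policy with fresh random numbers, obtaining a return $X_i$. It sets $Y_i(\hat\pi_i)=X_i$ and $Y_i(\pi)=Y_{i-1}(\pi)$ for $\pi\ne\hat\pi_i$. It then updates

$$\phi^{i+1}(\pi)=\phi^i(\pi)\frac{\beta_i^{Y_i(\pi)}}{Z^i},\qquad\pi\in\Pi,\tag{1}$$

where $\beta_i\ge1$ and $Z^i$ normalizes. Let $\mathcal F_i$ be the history through iteration $i$, so that $\phi^{i+1}$ is $\mathcal F_i$-measurable.

We call $\eta_i=\ln\beta_i$ the *step*. The sum $\Lambda_i=\eta_1+\dots+\eta_i$ acts as an inverse temperature. A schedule is *regular* if it is deterministic, $\eta_i$ is nonincreasing, $\eta_i\to0$, and $\Lambda_i\to\infty$.

Let $\Pi^*$ be the set of optimal policies, and assume $\Pi^*\ne\Pi$. Let $\ell^\pi$ be the smallest point of the support of $\nu^\pi$, and put

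$$V^\circ=\max_{\pi\notin\Pi^*}V^\pi,\qquad\Delta=V^*-V^\circ,\qquad d^*=V^\circ-\max_{\pi\in\Pi^*}\ell^\pi.$$

We measure performance by

$$p_i=\phi^i(\Pi^*),\qquad r_i=V^*-\sum_\pi\phi^i(\pi)V^\pi,\qquad\mathcal R_T=\sum_{i=1}^Tr_i.$$

The quantity $\mathcal R_T$ is the *regret*. A schedule *succeeds* if $p_i\to1$ a.s., and *fails* otherwise.

## III. Convergence Analysis

The three lemmas of this section hold for any $Y_0\in[0,1]^\Pi$ and any fixed $\phi^1$ of full support.

For $g:\Pi\to[0,1]$, let $g_i$ and $v_i$ be the mean and variance of $g$ under $\phi^i$. Let $c_i$ be its covariance with $\pi\mapsto V^\pi$ under $\phi^i$, and let $s_i=g_i(1-g_i)$. Define

$$C_i=\sum_\pi\big(g(\pi)-g_i\big)\big(Y_i(\pi)-V^\pi\big),\qquad\text{so that }|C_i|\le K.$$

The first lemma shows that $C_i$ cancels the effect of stale values to first order. This is the Poisson equation technique of stochastic approximation [3]. The correction is bounded here because a policy is refreshed with the same probability that weights its value in the update.

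*Lemma 3.1:* If $\eta_i>0$, then

$$\frac{g_{i+1}-g_i}{\eta_i}+C_{i+1}-C_i=c_{i+1}+b_{i+1}+\xi_{i+1},\tag{2}$$

where $E[\xi_{i+1}|\mathcal F_i]=0$, $|\xi_{i+1}|\le2$, and $E[\xi_{i+1}^2|\mathcal F_i]\le v_{i+1}$. If also $\eta_i\le\ln2$, then

$$|g_{i+1}-g_i|\le2\eta_is_{i+1},\qquad|b_{i+1}|\le3K\eta_is_{i+1}.\tag{3}$$

*Proof:* Put $\zeta=(g(\hat\pi_{i+1})-g_{i+1})(X_{i+1}-Y_i(\hat\pi_{i+1}))$. Then

$$C_{i+1}-C_i=\zeta-(g_{i+1}-g_i)\sum_\pi(Y_i(\pi)-V^\pi),$$

and $E[\zeta|\mathcal F_i]=c_{i+1}-\mathrm{Cov}_{\phi^{i+1}}(g,Y_i)$. The variable $\xi_{i+1}=\zeta-E[\zeta|\mathcal F_i]$ has the stated properties, and (2) holds with

$$b_{i+1}=\Big[\frac{g_{i+1}-g_i}{\eta_i}-\mathrm{Cov}_{\phi^{i+1}}(g,Y_i)\Big]-(g_{i+1}-g_i)\sum_\pi(Y_i(\pi)-V^\pi).$$

Let $F(u)$ be the mean of $g$ under $\psi_u\propto\phi^{i+1}e^{-uY_i}$, so that $F(0)=g_{i+1}$ and $F(\eta_i)=g_i$. With $\bar Y$ the mean of $Y_i$ under $\psi_u$,

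$$F'=-\mathrm{Cov}_{\psi_u}(g,Y_i),\qquad F''=\mathrm{Cov}_{\psi_u}\big(g,(Y_i-\bar Y)^2\big).$$

The covariance of $g$ with a $[0,1]$-valued function is at most $\frac12E_{\psi_u}|g-F|\le F(1-F)$ in absolute value. Thus $F(1-F)$ bounds $|F'|$, $|F''|$, and the absolute value of its own derivative. It follows that $F(1-F)\le e^us_{i+1}\le2s_{i+1}$ on $[0,\eta_i]$, which gives the first bound in (3). By Taylor's theorem, the bracket in $b_{i+1}$ is at most $\eta_is_{i+1}$ in absolute value, which gives the second. ∎

Let $0<\lambda\le1/2$, and let $\theta_i\in[0,1]$ be predictable. Since $e^y\le1+y+y^2$ for $|y|\le1$, the process $\exp(-\lambda\sum\theta_i(\xi_i+\lambda v_i))$ is a supermartingale. The maximal inequality gives, for $m\ge1$ and $x>0$,

$$P\Big(\exists n:\sum_{i=m+1}^n\theta_i(\xi_i+\lambda v_i)\le-x\ \Big|\ \mathcal F_m\Big)\le e^{-\lambda x}.\tag{4}$$

The next lemma shows that a regular schedule can fail only by abandoning the optimal policies altogether. Summation by parts against monotone steps is used for a related purpose in [13].

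*Lemma 3.2:* Under a regular schedule, a.s. one of the following holds:

(a) $p_i\to1$ and $\sum_i\eta_i(1-p_{i+1})<\infty$;

(b) $\sum_ip_i<\infty$.

Moreover, (a) has positive probability.

*Proof:* Take $g=1_{\Pi^*}$. Then $g_i=p_i$, $v_i=s_i$, and $c_i=p_ir_i\in[\Delta s_i,s_i]$. Fix $n_0$ with $3K\eta_{n_0}\le\Delta/2$, and for $n\ge n_0$ set

$$Q_n=\sum_{i=n_0+1}^n\Big(\xi_i+\frac\Delta4s_i\Big)-C_n.$$

For $i\ge n_0$, Lemma 3.1 gives $p_{i+1}-p_i\ge\eta_i(Q_{i+1}-Q_i)+\Delta\eta_is_{i+1}/4$. Because the steps are nonincreasing, summation by parts yields, for $n>m\ge n_0$,

$$p_n\ge p_m+\eta_m\inf_{k\ge m}(Q_k-Q_m)+\frac\Delta4\sum_{i=m}^{n-1}\eta_is_{i+1}.\tag{5}$$

Suppose first that $\sum s_i<\infty$. By (3), $p_i$ converges, and the limit must be $0$ or $1$. Accordingly $\sum p_i<\infty$ or $\sum(1-p_i)<\infty$, so (b) or (a) holds.

Suppose next that $\sum s_i=\infty$. By (4), the partial sums of $\xi_i+\Delta s_i/8$ are a.s. bounded below, so $Q_n\to\infty$. Since (5) holds pathwise, we may apply it at an index $m$ where $Q$ is smallest. This gives $\inf_np_n>0$ and $\sum\eta_is_{i+1}<\infty$, and hence $\sum\eta_i(1-p_{i+1})<\infty$.

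To see that $p_n$ converges in this case, multiply (2) by $\eta_i$ and sum. The terms in $c$ and $b$ are absolutely summable. The terms in $C$ form a convergent series by Dirichlet's test. The martingale converges because its conditional variances are summable. Since $\Lambda_n\to\infty$, the limit of $p_n$ is $1$, so (a) holds.

For the last claim, choose $m\ge\max(n_0,K)$ with $\eta_m(2K+4/\Delta)<p_1e^{-\Lambda_K}$. Consider the event that the first $K$ iterations draw every policy and that, through iteration $m$, optimal policies return at least $V^*$ and the others at most $V^\circ$. This event has positive probability, and on it $p_m\ge p_K\ge p_1e^{-\Lambda_K}$. By (4) with $\lambda=\Delta/4$, the infimum in (5) is at least $-2K-4/\Delta$ with conditional probability at least $1-1/e$. When both events occur, $\inf_np_n>0$, which excludes (b). ∎

Write $W_n=Z^1\cdots Z^n$, so that

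$$\phi^{n+1}(\pi)=\phi^1(\pi)\,W_n^{-1}\exp\Big(\sum_{i\le n}\eta_iY_i(\pi)\Big).\tag{6}$$

Although individual stored values are biased, $W_n$ grows as if they were exact.

*Lemma 3.3:* Under a regular schedule,

$$\ln W_n=\sum_{i\le n}\eta_i(V^*-r_{i+1})+\omega_n,$$

where $\omega_n=o(\Lambda_n)$ a.s. If $\sum\eta_i^2<\infty$, then $\omega_n$ is a.s. bounded.

*Proof:* Put $\bar Y_i=\sum_\pi\phi^{i+1}(\pi)Y_i(\pi)$. Since $1/Z^i=\sum_\pi\phi^{i+1}(\pi)e^{-\eta_iY_i(\pi)}$, Jensen's inequality and Hoeffding's lemma give $|\ln Z^i-\eta_i\bar Y_i|\le\eta_i^2/8$.

The sum $S_i=\sum_\pi Y_i(\pi)\in[0,K]$ satisfies

$$E[S_{i+1}-S_i|\mathcal F_i]=V^*-r_{i+1}-\bar Y_i.$$

The partial sums of $\eta_i(S_{i+1}-S_i)$ are bounded, by summation by parts. Hence $\omega_n$ is the sum of a bounded term, a term bounded by $\sum_{i\le n}\eta_i^2/8$, and a martingale with increments bounded by $2\eta_i$.

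If $\sum\eta_i^2<\infty$, all three are a.s. bounded. In general, the second is $o(\Lambda_n)$ because $\eta_i\to0$. The third is $o(\Lambda_n)$ by the martingale strong law, because $\sum\eta_i^2/\Lambda_i^2<\infty$. ∎

*Theorem 3.1:* Let the schedule be regular, and put $\kappa=\limsup_i(\ln i)/\Lambda_i\in[0,\infty]$. Then $p_i$ converges a.s. to $0$ or $1$, and the following hold.

(i) The schedule succeeds if $d^*<\kappa$ and fails if $d^*>\kappa$.

(ii) If $\sum\eta_i^2<\infty$, the schedule succeeds if and only if some $\pi^*\in\Pi^*$ satisfies

$$\sum_{i=1}^\infty e^{-(V^\circ-y)\Lambda_i}=\infty\quad\text{for }\nu^{\pi^*}\text{-almost every }y.\tag{7}$$

When the returns take finitely many values, the condition in (ii) reads

$$\sum_{i=1}^\infty(\beta_1\beta_2\cdots\beta_i)^{-d^*}=\infty.$$

*Proof:* The first statement follows from Lemma 3.2. Note that $\sum e^{-d\Lambda_i}$ converges for $d>\kappa$, by comparison with a series $\sum i^{-1-\epsilon}$. It diverges for $d<\kappa$. This is clear if $d\le0$, and otherwise the terms decrease and exceed $1/i$ infinitely often. Below, $A$ denotes a finite positive random constant.

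*Sufficiency.* In case (i), let $\pi^*$ maximize $\ell^\pi$ over $\Pi^*$. In case (ii), let it satisfy (7). Consider the event (b) of Lemma 3.2. By the conditional Borel–Cantelli lemma, $\pi^*$ is drawn finitely often on this event, so its stored value is eventually a constant $y$. This constant is one of countably many samples from $\nu^{\pi^*}$, so a.s. it avoids any given null set of that law.

Since $V^*-r_{i+1}\le V^\circ+p_{i+1}$, equation (6) and Lemma 3.3 give

$$p_{n+1}\ge\phi^{n+1}(\pi^*)\ge A\,e^{-(V^\circ-y)\Lambda_n-\omega_n}.$$

In case (i), $V^\circ-y\le d^*<\kappa$ and $\omega_n=o(\Lambda_n)$. In case (ii), (7) holds and $\omega_n$ is bounded. Either way $\sum p_n=\infty$, so (b) has probability zero.

*Necessity.* Suppose that $d^*>\kappa$ in case (i), or that no optimal policy satisfies (7) in case (ii). We can choose $y$ with $\nu^\pi([0,y])>0$ for every $\pi\in\Pi^*$, such that $V^\circ-y>\kappa$ in case (i) and the series in (7) converges in case (ii). The latter uses the monotonicity of the series in $y$.

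With positive probability, the first $m=|\Pi^*|$ iterations draw every optimal policy, each with return at most $y$. Fix such a history. Let $P'$ be the law of the continuation in which each draw is made from $\phi^i$ conditioned on $\Pi'=\Pi\setminus\Pi^*$.

Under $P'$, the conditioned distributions follow the algorithm on $\Pi'$, whose optimal value is $V^\circ$. We mark the quantities of this run with primes. By Lemma 3.2, $\sum\eta_ir'_{i+1}<\infty$ with positive $P'$-probability; this is trivial if all policies in $\Pi'$ have the same value. On that event, Lemma 3.3 gives

$$\frac{p_{n+1}}{1-p_{n+1}}\le\frac{p_{m+1}}{1-p_{m+1}}\cdot\frac{e^{y(\Lambda_n-\Lambda_m)}}{W'_n}\le A\,e^{-(V^\circ-y)\Lambda_n-\omega'_n},$$

which is summable in both cases.

Under the true law, the conditional probability of never again drawing an optimal policy equals $E'[\prod_{i>m}(1-p_i)]$, and is therefore positive. On that event $\sum p_i<\infty$ a.s., by the conditional Borel–Cantelli lemma, so the schedule fails. ∎

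*Corollary 3.1:* Let $a>0$. The schedules $\beta_i=1+a/i$ and $\beta_i=e^{a/i}$ succeed if and only if $ad^*\le1$, which always holds for $a\le1$. For $0<q<1$, the schedule $\beta_i=1+ai^{-q}$ fails whenever $d^*>0$.

*Proof:* The first two schedules have $\Lambda_i=a\ln i+O(1)$, so part (ii) applies, and $d^*\le V^\circ<1$. The last schedule has $\kappa=0$. ∎

## IV. Limits of Cooling Without Resetting

Hajek's theorem needs only a monotone temperature, which here would mean $\eta_i\ge0$. Theorem 3.1 also assumes monotone *steps*. This assumption cannot be dropped, however slow the cooling.

*Theorem 4.1:* Let $\Pi=\{\pi^*,\pi^\circ\}$, where $\pi^*$ has Bernoulli$(3/4)$ returns and $\pi^\circ$ always returns $1/2$. For every function $h(i)\to\infty$, there is a deterministic schedule such that

$$\eta_i\ge0,\qquad\sum\eta_i^2<\infty,\qquad\Lambda_i\to\infty,\qquad\Lambda_i\le h(i)\ \text{ for all large }i,$$

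and such that, with positive probability, both policies are simulated infinitely often and $p_i\to0$.

*Proof:* Let $Y$ be the stored value of $\pi^*$, and let $z=\ln(p/(1-p))$. A step $\eta$ raises $z$ by $\eta/2$ if $Y=1$ and lowers it by $\eta/2$ if $Y=0$. For $z\le0$, the probability of drawing $\pi^*$ lies in $[e^z/2,e^z]$. We time the steps so that a stored $1$ is refreshed while a stored $0$ is not.

Put $\epsilon_n=2^{-n}/10$. The schedule consists of stages $n=1,2,\dots$, and we say that stage $n$ *starts well* if $Y=0$ and $e^z\le\epsilon_n^2$. After twelve initial steps of size $1$, stage $1$ starts well with positive probability.

Let $u$ be half the sum of all steps before stage $n$, so that $|z|\le u$ at its start. Choose in turn an integer $k$, a number $B\ge1$, an integer $M$, and an integer $J>1/\epsilon_n$ such that, with $D=2\ln(J\epsilon_n)$,

$$(3/4)^k\le\epsilon_n,\qquad2ke^{u-B}\le\epsilon_n,\qquad\frac{4kB^2}M\le\epsilon_n,\qquad kMe^{u+kB-D}\le\epsilon_{n+1}^2.$$

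Write $m_j=jB-D$. Stage $n$ has two parts.

1. A *descent* uses the steps $4\ln(1+1/j)$ for $1/\epsilon_n\le j<J$.
2. Each of the rounds $j=0,\dots,k-1$ consists of a *pause* of $\lceil e^{B-m_j}\rceil$ steps of size $0$, followed by a *burst* of $M$ steps of size $2B/M$.

The squares of these steps sum to at most $33\epsilon_n$, and the steps themselves sum to at least $2$. Thus $\sum\eta_i^2<\infty$ and $\Lambda_i\to\infty$.

Suppose the stage starts well. As long as $\pi^*$ is not drawn, $e^z\le j^{-2}$ before descent step $j$. So, except with probability $2\epsilon_n$, the descent never draws $\pi^*$ and ends with $|z-m_0|\le u$. In that case $z\le u+kB-D<0$ for the rest of the stage, and the probability that any burst draws $\pi^*$ is at most $\epsilon_n$.

At the start of round $j$, call the run *active* if $|z-m_j|\le u$. Call it *trapped* if $Y=0$ and $z\le m_j+u-2B$. The pause has the intended effect on each kind of run, with the following exceptions.

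- An active run fails to draw $\pi^*$ with probability at most $\exp(-e^{B-u}/2)\le2e^{u-B}$.
- A trapped run draws $\pi^*$ with probability at most $2e^{B-m_j}e^{m_j+u-2B}=2e^{u-B}$.

Over all $k$ rounds, these exceptions have probability at most $\epsilon_n$.

Outside all the exceptional events, a trapped run stays trapped. An active run ends the pause with a fresh Bernoulli value, since the draws within a pause do not depend on the returns. After the burst, it is active if that value is $1$ and trapped if it is $0$. It therefore stays active through all $k$ rounds with probability at most $(3/4)^k\le\epsilon_n$.

In total, with conditional probability at least $1-5\epsilon_n$, stage $n$ draws $\pi^*$, keeps $e^z\le\epsilon_n^2$ throughout, and lets stage $n+1$ start well. As $\sum5\epsilon_n=1/2$, this happens in every stage with positive probability. Then $p_i\to0$, so $\pi^\circ$ is also drawn infinitely often a.s.

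Finally, no run is trapped in round $0$. The pause of that round can therefore be lengthened at will without affecting any estimate or parameter. In stage $n$, extend it to a time beyond which $h$ always exceeds the sum of all steps through stage $n+1$. This gives $\Lambda_i\le h(i)$ for all large $i$. ∎

We turn to rates. When a second-best policy is deterministic, the critical schedule has the best exponent among regular schedules that succeed.

*Proposition 4.1:* Suppose $\Delta<d^*$. The schedule $\eta_i=1/(d^*i)$ satisfies, a.s.,

$$\limsup_{T\to\infty}\frac{\ln\mathcal R_T}{\ln T}\le1-\frac\Delta{d^*}.$$

If some policy always returns $V^\circ$, then every regular schedule that succeeds satisfies the reverse inequality a.s.

*Proof:* For the given schedule, $p_i\to1$ by Corollary 3.1. Put $N_n=\sum_{i\le n}(1-p_i)\ge\mathcal R_n$. We may assume $N_n\to\infty$.

Sum (2) with $g=1_{\Pi^*}$. We have $\sum_{i\le n}s_i\sim N_n$, and the sums of $b_i$ and $\xi_i$ are $o(N_n)$ by (3) and the martingale strong law. Hence

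$$N_n-n(1-p_n)=\sum_{i<n}i(p_{i+1}-p_i)\ge\big(\Delta/d^*-o(1)\big)N_n.$$

Thus $(N_n-N_{n-1})/N_n\le(1-\Delta/d^*+o(1))/n$, which gives the upper bound.

Now let $\pi^\circ$ always return $V^\circ$, and fix $\epsilon>0$. By (6) and Lemma 3.3, $\phi^{i+1}(\pi^\circ)\ge Ae^{-(\Delta+\epsilon)\Lambda_i}$ for a random $A>0$. Therefore $\mathcal R_T\ge A\Delta Te^{-(\Delta+\epsilon)\Lambda_T}$. By Theorem 3.1, success forces $\liminf\Lambda_T/\ln T\le1/d^*$, and the lower bound follows. ∎

This exponent can be arbitrarily close to $1$. Choosing the steps from the data does not remove the difficulty.

*Theorem 4.2:* Let each $\eta_i\ge0$ be chosen by any rule, possibly randomized, from the draws and returns observed so far. For every $q\in(0,1)$, there is a problem with three policies on which $\limsup\mathcal R_T/T^q=\infty$ with positive probability.

*Proof:* Put $\epsilon=(1-q)/4$. In the first problem, $\pi_1,\pi_2,\pi_3$ have the deterministic returns $1/2$, $1/2-\epsilon$, and $0$. Then

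$$\mathcal R_T\ge\frac\epsilon3Te^{-\epsilon\Lambda_T},\qquad\phi^{T+1}(\pi_3)\le e^{-\Lambda_T/2}.$$

We are done unless $\mathcal R_T=O(T^q)$ a.s. In that case $\phi^T(\pi_3)=O(T^{-2})$ a.s. So for some $m$, the policy $\pi_3$ is drawn at most $m$ times with positive probability.

In the second problem, give $\pi_3$ Bernoulli$(3/4)$ returns. Generate them in advance, and couple all other randomness with the first problem. Independently of the first run, the first $m+1$ of these returns, including $Y_0(\pi_3)$, are all zero with probability $4^{-m-1}$. Hence the two runs coincide forever with positive probability. On that event $\phi^i(\pi_3)\to0$, so $\liminf r_i\ge1/4$ in the second problem. ∎

## V. Convergence of the Algorithm with Resetting

In this section the step is a constant $\eta>0$, the distribution $\phi^1$ is uniform, and $Y_0\in[0,1]^\Pi$ is arbitrary. The optimal policies may still be abandoned. We show that this is unlikely to happen before the weight has moved to nearly optimal policies, which are then unlikely to be abandoned as a group.

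For $g\not\equiv0$, write $|g|=\sum_\pi g(\pi)$, $\rho_i=c_i/g_i\le1$, and $\alpha_i=\rho_i/4-6K\eta$.

*Lemma 5.1:* Let $12K\eta\le1$, and let $1\le\sigma\le\tau\le T$ be stopping times. Put $\Gamma_i=\prod_{j=\sigma+1}^i(1+\eta\alpha_j)^{-1}$. Let $\mu,\delta\in(0,1]$ and $G\ge1$ satisfy $16\eta|g|G\le\mu$. Suppose that $g_{\sigma+1}\ge\mu$ whenever $\sigma<\tau$, and that $c_i\ge\delta v_i$ and $\Gamma_i\le G$ for $\sigma<i\le\tau$. Then, with probability at least $1-e^{-\delta\mu/(8\eta G)}$,

$$\sum_{i=\sigma+1}^\tau\rho_i\le\frac4\eta\ln\frac8\mu+25K\eta(\tau-\sigma).$$

*Proof:* Put $U_i=g_i+\eta C_i$. From (3) and $|C_i|\le|g|+Kg_i$,

$$|U_i-g_{i+1}|\le\eta|g|+3K\eta g_{i+1}\le\eta|g|+g_{i+1}/4.\tag{8}$$

Apply (4) with $\lambda=\delta/2$ and $\theta_i=1_{\{\sigma<i\le\tau\}}\Gamma_i/G$. With the stated probability,

$$\eta\sum_{i=\sigma+1}^n\Gamma_i(\xi_i+\delta v_i/2)>-\mu/4\quad\text{for all }n\le\tau.\tag{9}$$

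Assume (9) and $\sigma<\tau$. We show by induction that $\Gamma_iU_i\ge\mu/4$ for $\sigma\le i\le\tau$. By (8), $U_\sigma\ge\mu/2$.

If the claim holds up to some $i<\tau$, then $U_i\ge\mu/(4G)\ge4\eta|g|$, and (8) gives $g_{i+1}/2\le U_i\le2g_{i+1}$. Therefore $\rho_{i+1}U_i/4\le c_{i+1}/2$ and $6K\eta U_i\ge|b_{i+1}|$. By (2),

$$\begin{aligned}\Gamma_{i+1}U_{i+1}-\Gamma_iU_i&=\eta\Gamma_{i+1}(c_{i+1}+b_{i+1}+\xi_{i+1}-\alpha_{i+1}U_i)\\&\ge\eta\Gamma_{i+1}(\xi_{i+1}+\delta v_{i+1}/2).\end{aligned}$$

Summing from $\sigma$ and using (9) completes the induction.

Since $U_\tau\le2$, we obtain $\Gamma_\tau\ge\mu/8$, that is, $\sum\ln(1+\eta\alpha_i)\le\ln(8/\mu)$. As $|\alpha_i|\le1/2$, each term is at least $\eta\alpha_i-\eta^2/4$. Rearranging gives the claim. ∎

*Theorem 5.1:* Put $G=e^{7K\eta^2T}$ and $\bar K=\max(K,G)$, and suppose $32K\eta G\le1$. For every $x\ge0$, with probability at least $1-e^{-x}$,

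$$\mathcal R_T\le1+\frac4\eta\ln(256K)+(73+32x)\bar K\eta T.\tag{10}$$

In particular, for $T\ge K^2$ and $\eta=\frac1{32}\sqrt{\ln K/(KT)}$, we have, with absolute constants,

$$E[\mathcal R_T]=O\big(\sqrt{KT\ln K}\big),\qquad E\Big|\frac1T\sum_{i=1}^TX_i-V^*\Big|=O\Big(\sqrt{\frac{K\ln K}T}\Big).$$

*Proof:* Let $\delta=(24+16x)\bar K\eta$. If $\delta>1$, then (10) is trivial. Otherwise, let $\tau$ be the first $i\ge1$ with $r_{i+1}\le\delta$, truncated at $T$. This is a stopping time.

On the interval from $1$ to $\tau$, let $g$ be the indicator of one optimal policy. For $1<i\le\tau$ we have $\rho_i=r_i>\delta\ge24K\eta$, so $c_i\ge\delta v_i$ and $\Gamma_i\le1$. Lemma 5.1 applies with $\mu=1/(2K)$ and with $1$ in place of $G$.

On the interval from $\tau$ to $T$, take

$$g(\pi)=\max\Big\{0,\ 1-\frac{V^*-V^\pi}{2\delta}\Big\}.$$

If $\tau<T$, then $g_{\tau+1}\ge1-r_{\tau+1}/(2\delta)\ge1/2$. Since $g$ is a nondecreasing function of $V^\pi$ with Lipschitz constant $1/(2\delta)$, we have $c_i\ge2\delta v_i$. Also $\Gamma_i\le(1-6K\eta^2)^{-T}\le G$. Thus Lemma 5.1 applies with $\mu=1/2$. Because $g$ vanishes where $V^\pi\le V^*-2\delta$, we have $r_i\le\rho_i+2\delta$.

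Each application fails with probability at most $e^{-3/2-x}$, and $2e^{-3/2}<1$. Adding the two bounds and $r_1\le1$ gives

$$\mathcal R_T\le1+\frac4\eta\big(\ln(16K)+\ln16\big)+25K\eta T+2\delta T,$$

which implies (10).

For the stated $\eta$, we have $G=K^{7/1024}\le K$ and $32K\eta G\le K^{7/1024}\sqrt{(\ln K)/K}\le1$. Integrating (10) over $x$ bounds $E[\mathcal R_T]$. The last bound follows because the variables $X_i-(V^*-r_i)$ are bounded martingale differences. ∎

This is the order that Exp3 attains with importance weights and forced exploration [2]. For $T\ge K$, every method that observes only the return of its chosen policy has worst-case expected regret $\Omega(\sqrt{KT})$, even for Bernoulli returns [2, Theorem 5.1].

*Corollary 5.1:* Run the algorithm in blocks, resetting $\phi$ to the uniform distribution at the start of each.

(i) If block $k\ge0$ has length $2^kK^2$ and uses the step of Theorem 5.1 for that length, then $E[\mathcal R_T]=O(\sqrt{KT\ln K})$ for all $T\ge K^2$.

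(ii) If block $k\ge1$ has length $k^2$ and uses $\beta=1+1/k$, as in [5, Theorem 4.1], then a.s.

$$\frac1T\sum_{i=1}^TX_i=V^*+O(T^{-1/3}\ln T).$$

*Proof:* Theorem 5.1 applies to each block conditionally on the past, and (i) follows by summing a geometric series.

In (ii), $G\le e^{7K}$ in every block, so the hypothesis of the theorem holds for large $k$. Take $x=2\ln k$ in (10). By the Borel–Cantelli lemma, block $k$ has regret $O(k\ln k)$ a.s. Hence $\mathcal R_T=O(T^{2/3}\ln T)$. Azuma's inequality and the Borel–Cantelli lemma bound the remaining martingale by $O(\sqrt{T\ln T})$. ∎

## VI. A Numerical Example

The threshold can be computed exactly for the three-period inventory problem of [5]. The initial stock is $5$, and demand is uniform on $\{0,5,10,15,20\}$. The unit holding and shortage costs are $0.003$ and $0.012$. The set $\Pi$ consists of the $125$ order-up-to policies with levels in $\{0,5,10,15,20\}$. We take the one-period reward to be $1/3$ minus the cost, and we measure costs in units of $0.015$.

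When the stock after ordering is $0,5,10,15,20$, the expected one-period cost is $8,5,3,2,2$, respectively. The eight policies with all levels in $\{15,20\}$ therefore have cost $6$.

In every period, the stock before ordering is at most $10$ with probability at least $3/5$. So every other policy has cost at least $6.6$, and the levels $(20,20,10)$ attain this. Under an optimal policy, the worst one-period cost is $4$, and it can occur in all three periods. Hence

$$\Delta=0.6\times0.015=0.009,\qquad d^*=(12-6.6)\times0.015=0.081.$$

By Corollary 3.1, the schedule $\beta_i=1+a/i$ succeeds exactly when $a\le1000/81\approx12.35$, and the schedule $\beta_i=1+1/\sqrt i$ fails. Proposition 4.1 bounds the regret of the critical schedule by $T^{8/9+o(1)}$, whereas resetting gives expected regret $O(\sqrt T)$.

## VII. Concluding Remarks

SAMW can be run with one simulation per iteration, but the schedule then determines whether it converges. With fresh returns for all policies, a decreasing learning rate adapts to stochastic problems better than the doubling trick does [10]. With stored returns in the update (1), resetting gives a nearly minimax rate, while no rule for choosing $\beta_i\ge1$ gives a uniform polynomial rate without it.

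Among regular schedules, Theorem 3.1 leaves open only the case where $\kappa=d^*$ and $\sum\eta_i^2=\infty$ both hold. We have not optimized the constants in Theorem 5.1, and we have not determined whether the restriction $T\ge K^2$ is needed.
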